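\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\inv}{\mathrm{inv}}
\newcommand{\Inv}{\mathcal{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\ba}{\mathbf{a}}

\title{Do Debiased Generators Need Talagrand's Inequality?\\
An Elementary Proof of the ADIGen Excess Risk Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kim, Zhu, Zabih and Santacatterina bound the excess risk of their counterfactual generator, ADIGen, by the sum of an oracle rate, a product of nuisance errors, and a penalty term. Their proof rests on three tools: a local maximal inequality, Talagrand's concentration inequality, and peeling. We give a self-contained proof that uses none of them. We (1) symmetrize a quadratic transform of the loss, (2) bound one exponential moment by applying Jensen's inequality along a single chain, and (3) insert the first two moments of the doubly robust loss. The entropy condition and the critical radius are unchanged, the constants become explicit, and a $\log\log n$ term disappears. Their regret bound for retargeted policy learning follows in a few lines.
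\end{abstract}

\section{Introduction}
A generator trained on logged data can guide decisions only if it is accurate under interventions that the logger seldom chose. Doubly robust losses are designed for this purpose. \citet{luedtke25} use them for a fixed intervention, and ADIGen \citep{kim26} extends them to joint interventions and several environments. The main guarantee for ADIGen, Theorem~1 of \citet{kim26}, is a fast rate for its excess risk, from which their regret bounds for generators are derived. Its proof follows the standard route for risk minimization with nuisances \citep{bartlett05,foster23,vanderlaan26}, which meets three difficulties and brings a separate tool to each.

First, curvature controls the population second moment of the loss, whereas chaining under uniform entropy sees the empirical one. The local maximal inequality of \citet{vdv11} connects the two. After symmetrizing and chaining, it applies the contraction principle to the squared class and solves the resulting implicit inequality.

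Second, that inequality bounds only an expectation. Passing to a tail bound without losing the fast rate is done with Talagrand's inequality \citep{talagrand96}, the deepest ingredient of the argument.

Third, both tools work at a fixed radius, while the estimator lies at a random distance from the optimum. \citet{kim26} therefore peel over dyadic radii, and the union bound adds a term of order $(\log\log n)/n$.

Shifted and offset processes localize differently, by keeping a negative quadratic term inside the supremum \citep{wegkamp03,lecue14,liang15,zhivotovskiy18}, and we borrow this idea. The existing deviation bounds of this kind come with further tools or further conditions. \citet{liang15} chain the offset Rademacher process, and assume a lower isometry bound to obtain tails for the square loss. \citet{kanade24} use contraction and an exponential Efron--Stein inequality, \citet{puchkin23} use peeling and Talagrand's inequality, and \citet{balazs16} chain under increment and moment conditions on the loss. Closest to our argument, \citet[Lemma~21]{li26} derive a uniform Bernstein inequality from a scalar inequality and a ghost sample, for classes of logarithmic entropy. The ADIGen theorem allows any finite uniform entropy integral.

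We prove the theorem in that generality from Jensen's, Markov's and the Cauchy--Schwarz inequalities and the bound $\cosh u\le e^{u^2/2}$. Of the route above, only one symmetrization and one chain remain, and both are written out in full.

\textbf{1. Symmetrize a Transformed Loss.}
We symmetrize $f-f^2/2$ in place of $f$. The population second moment then produces exactly the empirical offset that chaining needs, so the squared class never has to be studied.

\textbf{2. Chain inside the Exponential.}
We give the levels of a Dudley chain \citep{dudley67} weights with a fixed sum and apply Jensen's inequality once. This bounds the size and the tail of the supremum together. Tuning an exponential bound level by level is familiar from \citet{audibert07}.

\textbf{3. Use One Inequality for All Radii.}
The resulting bound is linear in the second moment and holds over the whole class, so no peeling is required. The theorem follows from two moment computations.

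\section{Excess Risk under General Interventions}\label{sec:setup}

\paragraph{Data.}
We keep the notation of \citet{kim26}. The sample consists of $n$ independent copies of a cluster $Z=(\bX,\bA,Y,E)$, listing the covariates, joint intervention, joint outcome and environment of at most $m$ units. The logger is $\pi_b(\ba\mid\bx)$, the target intervention law is $\nu(\ba\mid\bx)$, and $\alpha_\nu=\nu/\pi_b$ is the Riesz representer. We write $\E_\nu h=\E[\alpha_\nu h]$ and $\|h\|_\nu^2=\E_\nu h^2$.

\paragraph{Objective.}
A generator $\theta\in\Theta$ with loss $\ell$ has counterfactual risk and excess risk
\[
R_\nu(\theta)=\E_{\bX}\int\E\big[\ell(\theta;Y(\ba),\ba)\mid\bX\big]\,\nu(d\ba\mid\bX),
\qquad
G_\nu(\theta)=R_\nu(\theta)-R_\nu(\theta_0),
\]
where $\theta_0$ minimizes $R_\nu$ and lies in the invariant class $\Theta_\inv\subseteq\Theta$. The goal is a high-probability bound on $G_\nu$ at the fitted generator.

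\paragraph{Approach.}
Theorem~\ref{thm:main} is the excess risk bound, and Theorem~\ref{thm:regret} carries it to the retargeted policy. Appendix~\ref{sec:proofs} lists the assumptions and gives the proofs. All of the empirical process work is in Lemma~\ref{lem:ep}.

\subsection{Step 1. Counterfactual Generation}\label{sec:generator}
For a pilot generator $\psi$ driven by noise $U\sim P_U$, let $\zeta_\psi(\theta;\bx,\ba)=\int\ell(\theta;\psi(u\mid\bx,\ba),\ba)P_U(du)$. Given nuisances $\eta$, which supply a weight $\alpha$ and a pilot $\psi$, the doubly robust loss is
\begin{equation}\label{eq:loss}
L_\eta(\theta)=\alpha(\bA,\bX,E)\big[\ell(\theta;Y,\bA)-\zeta_\psi(\theta;\bX,\bA)\big]+\int\zeta_\psi(\theta;\bX,\ba)\,\nu(d\ba\mid\bX).
\end{equation}
ADIGen splits the sample into two folds. For $j=1,2$, nuisances $\hat\eta^j$ are fitted on fold $j$ and used in the loss of the clusters in the other fold, whose indices we call $I_j$. With a penalty $\hat\Inv_n\ge0$ and a weight $\lambda_\inv\ge0$, the estimator $\hat\theta\in\Theta_\inv$ minimizes
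\begin{equation}\label{eq:erm}
\frac1n\sum_{j=1}^2\sum_{i\in I_j}L_{\hat\eta^j}(\theta)(Z_i)+\lambda_\inv\hat\Inv_n(\theta).
\end{equation}
Denote the nuisance errors by $\varepsilon_j=\|1-\hat\alpha^j/\alpha_\nu\|_\nu$ and $d_j=d_{\Psi,\inv}(\hat\psi^j,\Psi_\inv)$. With the constants of Appendix~\ref{sec:assumptions}, put $B_0=C_2(2C_\alpha+1)$ and
\[
\kappa_j=\max\big\{1,\;B_0,\;8(C_\alpha C_w+2)(C_3+C_5d_j^2)\big\},\qquad\kappa=\max\{\kappa_1,\kappa_2\}.
\]

\begin{theorem}[Excess risk of ADIGen]\label{thm:main}
Fix $\nu$ and $s>0$, and assume \ref{a:oracle}--\ref{a:penalty}. With probability at least $1-e^{-s}$,
\begin{equation}\label{eq:main}
G_\nu(\hat\theta)\le
\underbrace{96\kappa\Big(3\delta_{n,\inv}^2+\frac sn\Big)}_{\text{oracle}}
+\underbrace{2C_5\max_j\varepsilon_j^2d_j^2}_{\text{doubly robust}}
+\underbrace{2\lambda_\inv\hat\Inv_n(\theta_0)}_{\text{invariance}}.
\end{equation}
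On the event of \ref{a:penalty}, the last term is at most $2\lambda_\inv r_{n,\Inv}$.
\end{theorem}

The proof is in Appendix~\ref{pf:main}. This gives Theorem~1 of \citet{kim26}, which has the same three terms with $s'=s+\log(2+\log_2(B_0\sqrt n))$ in place of $s$, and probability $1-2e^{-s}$. The factor of order $1+d_j^2$ in $\kappa$ also occurs in their proof, where it is absorbed into the symbol $\lesssim$. For a fixed intervention, a deviation term $s/n$ was already obtained by \citet{luedtke25}.

\paragraph{The Estimator.}
We analyze the same estimator as the proof of \citet{kim26}. In particular, the integrals in \eqref{eq:loss} are exact, where their algorithm approximates them by sampling, and $\hat\theta$ belongs to the class whose entropy is controlled. Their algorithm is written as a minimization over $\Theta$, but their proof evaluates at $\hat\theta$ a bound that is uniform only over $\Theta_\inv$. Theorem~\ref{thm:main} covers minimization over $\Theta_\inv$, and minimization over $\Theta$ on the event $\hat\theta\in\Theta_\inv$. Taking $\Theta_\inv=\Theta$ covers unrestricted minimization, with the critical radius of $\Theta$.

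Some such restriction is necessary. Take one covariate value, action and environment, exact nuisances, and $Y$ uniform on $[0,1]$. Let $\Theta_\inv=\{\theta_0\}$ with loss $0$, and let $\Theta$ also contain every finite set $S\subset[0,1]$, with loss $1-2\cdot\mathbf 1\{y\in S\}$. If $\hat\Inv_n=\Inv=\mathbf 1\{\theta\ne\theta_0\}$ and $\lambda_\inv<1$, then all the assumptions hold with $\delta_{n,\inv}^2=1/n$ and $r_{n,\Inv}=0$. Yet every minimizer over $\Theta$ has excess risk $1$.

\subsection{Steps 2--3. Policy Learning and Retargeting}\label{sec:policy}
Let $g$ be a utility with $|g|\le B$. Let $\mu_0(\bx,\ba)$ and $\mu_\theta(\bx,\ba)$ be its means under the counterfactual law $P_{\bx,\ba}$ and the generated law $p_\theta(\cdot\mid\bx,\ba)$. The regularized value
\[
J_\beta(\pi)=\E_{\bX}\Big[\int\mu_0\,d\pi-\beta\,\KL(\pi\|\pi_b)\Big]
\]
is maximized by $\pi^*_\beta\propto\pi_be^{\mu_0/\beta}$, and the regret is $\Reg_\beta(\pi)=J_\beta(\pi^*_\beta)-J_\beta(\pi)$. The transfer factor is $\rho(\pi\|\nu)=\|\pi/\nu\|_\infty$.

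Retargeting starts from a temperature $\beta>0$, a mixing weight $\lambda\in(0,1]$, an estimated logger $\hat\pi_b$ and a pilot policy $\tilde\pi\propto\hat\pi_be^{\tilde\mu/\beta}$, all independent of a given half of the data. On that half it fits $\hat\theta$ at the law $\pi_\lambda=\lambda\tilde\pi+(1-\lambda)\hat\pi_b$. It returns $\hat\pi\propto\hat\pi_be^{\hat\mu/\beta}$, where $\hat\mu=\mu_{\hat\theta}$. We recover Theorem~3 of \citet{kim26} in the following form.

\begin{theorem}[Regret after retargeting]\label{thm:regret}
Assume \ref{a:oracle}--\ref{a:weights} and \ref{a:div} at $\nu=\pi_\lambda$, with $n$ the size of the half, and let $|\log(\hat\pi_b/\pi_b)|\le L$. Write $\mathcal R_n$ for the right side of \eqref{eq:main} and $C_M=\frac12e^{2B/\beta+L}$. On the event of Theorem~\ref{thm:main},
\[
\Reg_\beta(\hat\pi)\le\frac{4C_MB^2}{\beta}\,\rho(\hat\pi\|\pi_\lambda)\big(C_D\mathcal R_n^b+\epsilon\big)+2C_M\beta\Big\|\log\frac{\hat\pi_b}{\pi_b}\Big\|_{\hat\pi}^2.
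\]
In addition:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{Transfer.} $\rho(\hat\pi\|\pi_\lambda)\le\min\big\{e^{2B/\beta}/(1-\lambda),\ e^{2\|\hat\mu-\tilde\mu\|_\infty/\beta}/\lambda\big\}$.
\item \emph{Weight cost.} $\delta_{n,\inv}^2\le C_9\big(1+\chi^2(\pi_\lambda\|\pi_b)\big)\bar\delta_{n,\inv}^2$, where
\[
\chi^2(\pi_\lambda\|\pi_b)\le2\lambda^2\chi^2(\tilde\pi\|\pi_b)+2\chi^2(\hat\pi_b\|\pi_b).
\]
\end{enumerate}
\end{theorem}

The deduction, given in Appendix~\ref{pf:regret}, is deterministic. The regret guarantee therefore needs no more probability than Theorem~\ref{thm:main} does.

\section{Conclusion}
The excess risk bound for ADIGen follows from one exponential moment and the first two moments of the loss. The probabilistic step uses nothing about generators or interventions. It applies to any bounded cross-fitted loss with a finite uniform entropy integral and a second moment dominated by the excess risk.

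\begin{thebibliography}{99}\small

\bibitem[Audibert and Bousquet(2007)]{audibert07}
J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. \emph{Journal of Machine Learning Research}, 8:863--889, 2007.

\bibitem[Bal\'azs et~al.(2016)]{balazs16}
G. Bal\'azs, A. Gy\"orgy, and C. Szepesv\'ari. Chaining bounds for empirical risk minimization. arXiv:1609.01872, 2016.

\bibitem[Bartlett et~al.(2005)]{bartlett05}
P. L. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. \emph{Annals of Statistics}, 33:1497--1537, 2005.

\bibitem[Dudley(1967)]{dudley67}
R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{Journal of Functional Analysis}, 1:290--330, 1967.

\bibitem[Foster and Syrgkanis(2023)]{foster23}
D. J. Foster and V. Syrgkanis. Orthogonal statistical learning. \emph{Annals of Statistics}, 51:879--908, 2023.

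\bibitem[Kanade et~al.(2024)]{kanade24}
V. Kanade, P. Rebeschini, and T. Va\v{s}kevi\v{c}ius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. \emph{Journal of Machine Learning Research}, 25(388):1--43, 2024.

\bibitem[Kim et~al.(2026)]{kim26}
R. C. Kim, J. Zhu, R. Zabih, and M. Santacatterina. Are good generators good decision-makers? Policy learning for general interventions via retargeted counterfactual generation. arXiv:2606.07399, 2026.

\bibitem[Lecu\'e and Rigollet(2014)]{lecue14}
G. Lecu\'e and P. Rigollet. Optimal learning with $Q$-aggregation. \emph{Annals of Statistics}, 42:211--224, 2014.

\bibitem[Li et~al.(2026)]{li26}
Y. Li, H. Han, and K.-S. Jun. Sign betting for misspecified regression: Variance adaptivity and optimal approximation. arXiv:2610.20903, 2026.

\bibitem[Liang et~al.(2015)]{liang15}
T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In \emph{Conference on Learning Theory}, 2015.

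\bibitem[Luedtke and Fukumizu(2025)]{luedtke25}
A. Luedtke and K. Fukumizu. DoubleGen: Debiased generative modeling of counterfactuals. arXiv:2509.16842, 2025.

\bibitem[Puchkin and Zhivotovskiy(2023)]{puchkin23}
N. Puchkin and N. Zhivotovskiy. Exploring local norms in exp-concave statistical learning. In \emph{Conference on Learning Theory}, 2023.

\bibitem[Talagrand(1996)]{talagrand96}
M. Talagrand. New concentration inequalities in product spaces. \emph{Inventiones Mathematicae}, 126:505--563, 1996.

\bibitem[van der Laan(2026)]{vanderlaan26}
L. van der Laan. A researcher's guide to empirical risk minimization. arXiv:2602.21501, 2026.

\bibitem[van der Vaart and Wellner(2011)]{vdv11}
A. van der Vaart and J. A. Wellner. A local maximal inequality under uniform entropy. \emph{Electronic Journal of Statistics}, 5:192--203, 2011.

\bibitem[Wegkamp(2003)]{wegkamp03}
M. Wegkamp. Model selection in nonparametric regression. \emph{Annals of Statistics}, 31:252--273, 2003.

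\bibitem[Zhao et~al.(2024)]{zhao24}
H. Zhao, C. Ye, Q. Gu, and T. Zhang. Sharp analysis for KL-regularized contextual bandits and RLHF. arXiv:2411.04625, 2024.

\bibitem[Zhivotovskiy and Hanneke(2018)]{zhivotovskiy18}
N. Zhivotovskiy and S. Hanneke. Localization of VC classes: Beyond local Rademacher complexities. \emph{Theoretical Computer Science}, 742:27--49, 2018.

\end{thebibliography}

\newpage
\appendix
\begin{center}\textbf{SUPPLEMENTARY MATERIAL}\end{center}

\section{Proofs}\label{sec:proofs}

\subsection{Setup}\label{sec:assumptions}
Write $G=G_\nu$, and $\Delta h(\theta)=h(\theta)-h(\theta_0)$ for any quantity $h$ indexed by $\theta$. As is customary, suprema over function classes are taken to be measurable. The uniform entropy integral is
\[
J(\delta,\F)=\sup_Q\int_0^\delta\sqrt{1+\log N(t,\F,L^2(Q))}\,dt,
\]
where $N$ is the covering number and $Q$ ranges over finitely supported probability measures.

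The overlap, invariance and unconfoundedness conditions of \citet{kim26} enter their proof, and ours, through two identities. With $\psi_0$ the true sampler,
\begin{equation}\label{eq:ident}
\E\int h(\bX,\ba)\,\nu(d\ba\mid\bX)=\E_\nu h,
\qquad
\E[\ell(\theta;Y,\bA)\mid\bX,\bA,E]=\zeta_{\psi_0}(\theta;\bX,\bA).
\end{equation}
In particular $G(\theta)=\E_\nu\Delta\zeta_{\psi_0}(\theta)$. The other assumptions are theirs, with their numbering; we list only the parts we use. Constants may depend on $m$.

\begin{enumerate}[label=(\textbf{A\arabic*}),ref=(A\arabic*),leftmargin=*]
\item\label{a:oracle} \textbf{Oracle minimizer.} Some $\theta_0\in\Theta_\inv$ minimizes $R_\nu$ over $\Theta$.
\item\label{a:bounded} \textbf{Bounded loss.} $|\Delta\ell(\theta)|\le C_2$ for every $\theta$.
\item\label{a:curv} \textbf{Curvature.} $\|\Delta\ell(\theta)\|_\nu^2\le C_3G(\theta)$ for every $\theta$.
\item\label{a:entropy} \textbf{Entropy.} The class $\F_j=\{\Delta L_{\hat\eta^j}(\theta):\theta\in\Theta_\inv\}$ has a critical radius $\delta_j>0$, determined by $\hat\eta^j$, with $J(\delta_j,\F_j/\max\{1,B_0\})\le\sqrt n\,\delta_j^2$. We set $\delta_{n,\inv}=\max_j\delta_j$.
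\item\label{a:lip} \textbf{Centered mixed-Lipschitz.} For every $\theta$ and $\psi$,
\[
\|\Delta\zeta_{\psi_0}(\theta)-\Delta\zeta_\psi(\theta)\|_\nu^2\le C_5\,G(\theta)\,d_{\Psi,\inv}(\psi,\Psi_\inv)^2,
\]
where $d_{\Psi,\inv}(\psi,\Psi_\inv)\ge0$ measures the error of the pilot $\psi$.
\item\label{a:nuis} \textbf{Nuisances.} $|\hat\alpha^j|\le C_\alpha$ and $|\hat\alpha^j|\le C_w\alpha_\nu$.
\item\label{a:penalty} \textbf{Invariance penalty.} $\hat\Inv_n\ge0$ and $\Inv(\theta_0)=0$. On an event of high probability, $|\hat\Inv_n(\theta_0)-\Inv(\theta_0)|\le r_{n,\Inv}$.
\item\label{a:weights} \textbf{Weight size.} $\delta_{n,\inv}^2\le C_9(1+\chi^2(\nu\|\pi_b))\bar\delta_{n,\inv}^2$, with $\bar\delta_{n,\inv}$ the unweighted critical radius.
\end{enumerate}
\begin{enumerate}[label=(\textbf{C\arabic*}),ref=(C\arabic*),leftmargin=*]
\item\label{a:div} \textbf{Divergence.} For some $b>0$ and every $\theta$,
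\[
\tfrac12\E_\nu\|p_\theta(\cdot\mid\bX,\bA)-P_{\bX,\bA}\|_1^2\le C_DG(\theta)^b+\epsilon.
\]
\end{enumerate}
The division in \ref{a:entropy} only weakens the condition. It holds at the critical radius of $\F_j$ whether covering radii are absolute or relative to an envelope bounded by $B_0$. For nonnegative weights, which \citet{kim26} use when they bound $\hat\alpha^2$ by $C_\alpha\hat\alpha$, the absolute values in \ref{a:nuis} change nothing. Only Theorem~\ref{thm:regret} needs \ref{a:weights} and \ref{a:div}. The latter is the form in which \citet{kim26} apply condition C1 of \citet{luedtke25}.

\subsection{Empirical Process Bound}

\begin{lemma}\label{lem:ep}
Let $\F$ be a class of measurable functions with values in $[-1,1]$, and let $\delta>0$ satisfy $J(\delta,\F)\le\sqrt n\,\delta^2$. For i.i.d.\ $Z_1,\dots,Z_q$ with $1\le q\le n$, put
\[
W=\sup_{f\in\F}\sum_{i=1}^q\big[\E f-\E f^2-f(Z_i)\big].
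\]
Then $\E e^{W/24}\le e^{3n\delta^2}$.
\end{lemma}

\begin{proof}
We first reduce to random signs, and then chain. Throughout, $|\cdot|$ is the Euclidean norm and $r=\sqrt n\,\delta$.

\medskip\noindent\textbf{Step 1: Symmetrization.}
The map $\phi(u)=u-u^2/2$ is $2$-Lipschitz on $[-1,1]$. For $u,u'\in[-1,1]$, the number $v=\phi(u')-\phi(u)$ thus has $v^2\le8(u^2+u'^2)$, and so
\begin{equation}\label{eq:scalar}
u'-u'^2-u=v-\frac{u^2+u'^2}{2}\le v-\frac{v^2}{16}.
\end{equation}
Take an independent copy $Z_1',\dots,Z_q'$ of the sample, and define $v(f)\in\R^q$ by $v_i(f)=\phi(f(Z_i'))-\phi(f(Z_i))$. By \eqref{eq:scalar},
\[
W\le\E\Big[\sup_f\Big\{\sum_iv_i(f)-\frac{|v(f)|^2}{16}\Big\}\Bigm|Z_1,\dots,Z_q\Big].
\]
Exchanging $Z_i$ and $Z_i'$ preserves the joint law and flips the sign of $v_i(f)$ for all $f$ at once. Hence, by Jensen's inequality, for an independent uniform $\sigma\in\{-1,1\}^q$,
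\begin{equation}\label{eq:sym}
\E e^{W/24}\le\E\sup_fe^{H(f)/24},\qquad H(f)=\langle\sigma,v(f)\rangle-\frac{|v(f)|^2}{16}.
\end{equation}

\medskip\noindent\textbf{Step 2: Chaining.}
Fix both samples and let $Q$ be the empirical law of their $2q$ points. For $k\ge0$, take a smallest $\delta2^{-k}$-cover of $\F$ in $L^2(Q)$, clip its elements to $[-1,1]$, and write its size as $e^{h_k^2}$ with $h_k\ge0$. Since covering numbers are monotone in the radius,
\begin{equation}\label{eq:entropy}
h_0\le\frac{J(\delta,\F)}{\delta}\le r,\qquad\sum_{k\ge0}2^{-k}h_k\le\frac{2J(\delta,\F)}{\delta}\le2r.
\end{equation}
Let $f_k$ be a point of the $k$th cover nearest to $f$. The Lipschitz bound gives $|v(f)-v(f_k)|\le4\sqrt q\,\|f-f_k\|_{L^2(Q)}\le4r2^{-k}$. Therefore $v(f)=\sum_{k\ge0}\gamma_k(f)$, with links
\[
\gamma_0(f)=v(f_0),\qquad\gamma_k(f)=v(f_k)-v(f_{k-1})\quad(k\ge1).
\]
Let $\Gamma_k=\{\gamma_k(f):f\in\F\}$ have $N_k$ elements. Then $\log N_0\le h_0^2$ and $|\gamma_0(f)|\le|v(f)|+4r$. For $k\ge1$, we have $\log N_k\le2h_k^2$ and $|\gamma_k(f)|\le12r2^{-k}$.

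Give the levels the weights
\[
t_k=\frac{6r\,2^{-k}}{r+h_k}\quad(k\ge1),\qquad t_0=24-\sum_{k\ge1}t_k\in[18,24],
\]
and charge each link the cost $c_k(f)=|\gamma_k(f)|^2/(2t_k)+t_k\log N_k$. Substituting the bounds above,
\begin{align*}
c_0(f)&\le\frac{2|v(f)|^2+32r^2}{36}+24h_0^2\le\frac{|v(f)|^2}{16}+r^2+24rh_0,\\
c_k(f)&\le12r2^{-k}(r+h_k)+12r2^{-k}h_k=2^{-k}\big(12r^2+24rh_k\big)\qquad(k\ge1).
\end{align*}
By \eqref{eq:entropy}, the costs sum to at most $|v(f)|^2/16+61r^2$. It follows that
\[
H(f)-72r^2\le\sum_{k\ge0}\big[\langle\sigma,\gamma_k(f)\rangle-c_k(f)\big],
\]
where the series converges absolutely. Jensen's inequality with the probabilities $t_k/24$ now gives
\[
e^{H(f)/24-3r^2}
\le\sum_{k\ge0}\frac{t_k}{24}\exp\Big(\frac{\langle\sigma,\gamma_k(f)\rangle-c_k(f)}{t_k}\Big)
\le\sum_{k\ge0}\frac{t_k}{24}\cdot\frac1{N_k}\sum_{\gamma\in\Gamma_k}\exp\Big(\frac{\langle\sigma,\gamma\rangle}{t_k}-\frac{|\gamma|^2}{2t_k^2}\Big).
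\]
The right side does not depend on $f$. It is a weighted average of exponentials, each of which has mean at most $1$ over $\sigma$ because $\cosh u\le e^{u^2/2}$. Thus $\E_\sigma\sup_fe^{H(f)/24}\le e^{3r^2}$, and \eqref{eq:sym} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}
\begin{proof}
We use the decomposition of \citet{kim26}, and their bias and penalty computations for Terms I and III. The change is in Term II.

\medskip\noindent\textbf{Decomposition.}
Fix $j$ and condition on $\hat\eta^j$. The clusters indexed by $I_j$ remain i.i.d.; write $\E_{I_j}$ for their average. For $\theta\in\Theta_\inv$, abbreviate $G=G(\theta)$, $\hat\alpha=\hat\alpha^j$, $\Delta\ell=\Delta\ell(\theta)$, $z_0=\Delta\zeta_{\psi_0}(\theta)$ and $\hat z=\Delta\zeta_{\hat\psi^j}(\theta)$. The centered loss is
\[
f=\Delta L_{\hat\eta^j}(\theta)=\hat\alpha(\Delta\ell-\hat z)+\int\hat z\,d\nu,
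\]
and $|f|\le B_0$ by \ref{a:bounded} and \ref{a:nuis}. We split
\[
G=\underbrace{G-\E f}_{\text{I: bias}}+\underbrace{(\E-\E_{I_j})f}_{\text{II: fluctuation}}+\underbrace{\E_{I_j}f}_{\text{III: empirical risk}}.
\]

\medskip\noindent\textbf{Term I.}
By \eqref{eq:ident}, $G=\E_\nu z_0$ and $\E f=\E_\nu[(\hat\alpha/\alpha_\nu)(z_0-\hat z)+\hat z]$. Cauchy--Schwarz and \ref{a:lip} give
\[
\mathrm I=\E_\nu\Big[\Big(1-\frac{\hat\alpha}{\alpha_\nu}\Big)(z_0-\hat z)\Big]\le\varepsilon_jd_j\sqrt{C_5G}\le\frac G4+C_5\varepsilon_j^2d_j^2.
\]

\medskip\noindent\textbf{Term II.}
The function $z_0$ is the conditional mean of $\Delta\ell$ given $(\bX,\bA,E)$, under $\E_\nu$ as well as $\E$. So, with $V=C_3+C_5d_j^2$, assumptions \ref{a:curv} and \ref{a:lip} yield
\[
\|\Delta\ell-\hat z\|_\nu^2=\|\Delta\ell-z_0\|_\nu^2+\|z_0-\hat z\|_\nu^2\le VG,
\qquad
\|\hat z\|_\nu^2\le2\|z_0\|_\nu^2+2\|z_0-\hat z\|_\nu^2\le2VG.
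\]
Using $\hat\alpha^2\le C_\alpha C_w\alpha_\nu$ on the first part of $f$ and Jensen's inequality on the second,
\[
\E f^2\le2C_\alpha C_w\|\Delta\ell-\hat z\|_\nu^2+2\|\hat z\|_\nu^2\le2(C_\alpha C_w+2)VG\le\frac{\kappa_jG}{4}.
\]
Since $\kappa_j\ge\max\{1,B_0\}$, assumption \ref{a:entropy} lets us apply Lemma~\ref{lem:ep} to $\F_j/\kappa_j$ and the clusters in $I_j$, with radius $\delta_j$. Call the resulting supremum $W_j$; it is nonnegative because $0\in\F_j$. By its definition, for all $\theta\in\Theta_\inv$,
\[
\mathrm{II}\le\frac{\E f^2}{\kappa_j}+\frac{\kappa_jW_j}{|I_j|}\le\frac G4+\frac{\kappa W_j}{|I_j|}.
\]

\medskip\noindent\textbf{Term III.}
At $\theta=\hat\theta$, average Term III over the two folds with weights $|I_j|/n$. Comparing $\hat\theta$ with $\theta_0$ in \eqref{eq:erm} and using $\hat\Inv_n(\hat\theta)\ge0$, this average is at most $\lambda_\inv\hat\Inv_n(\theta_0)$.

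\medskip\noindent\textbf{Conclusion.}
Averaging all three terms in the same way,
\[
\frac{G(\hat\theta)}2\le C_5\max_j\varepsilon_j^2d_j^2+\frac{\kappa(W_1+W_2)}n+\lambda_\inv\hat\Inv_n(\theta_0).
\]
Put $\xi_j=W_j/24-3n\delta_j^2$. Lemma~\ref{lem:ep} gives $\E[e^{\xi_j}\mid\hat\eta^j]\le1$. By convexity, $\E e^{(\xi_1+\xi_2)/2}\le1$, whatever the dependence between $\xi_1$ and $\xi_2$. Markov's inequality shows that $\xi_1+\xi_2\le2s$ with probability at least $1-e^{-s}$. On this event $W_1+W_2\le48(3n\delta_{n,\inv}^2+s)$, which proves \eqref{eq:main}. Finally, $\hat\Inv_n(\theta_0)\le r_{n,\Inv}$ on the event of \ref{a:penalty}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}\label{pf:regret}
\begin{proof}
Condition on $(\beta,\lambda,\hat\pi_b,\tilde\mu)$, so that Theorem~\ref{thm:main} applies at the fixed law $\pi_\lambda$. That regularized regret is quadratic in the reward error is known \citep{zhao24,kim26}; we obtain it directly from the Gibbs identity. Parts (i) and (ii) are argued as in \citet{kim26}.

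\medskip\noindent\textbf{Regret.}
The difference $\mu_0-\beta\log(\pi^*_\beta/\pi_b)$ does not depend on $\ba$, so $\Reg_\beta(\hat\pi)=\beta\,\E_{\bX}\KL(\hat\pi\|\pi^*_\beta)$. Let $u=(\mu_0-\hat\mu)/\beta-\log(\hat\pi_b/\pi_b)$. Then $\pi^*_\beta\propto\hat\pi e^u$ and $|u|\le2B/\beta+L$. At each $\bx$, by $\log t\le t-1$ and Taylor's formula,
\[
\KL(\hat\pi\|\pi^*_\beta)=\log\int e^u\,d\hat\pi-\int u\,d\hat\pi\le\int(e^u-1-u)\,d\hat\pi\le C_M\int u^2\,d\hat\pi.
\]
Consequently
\[
\Reg_\beta(\hat\pi)\le\frac{2C_M}\beta\|\hat\mu-\mu_0\|_{\hat\pi}^2+2C_M\beta\Big\|\log\frac{\hat\pi_b}{\pi_b}\Big\|_{\hat\pi}^2.
\]
Pointwise, $|\hat\mu-\mu_0|\le B\|p_{\hat\theta}-P_{\bx,\ba}\|_1$. A change of measure, \ref{a:div} and Theorem~\ref{thm:main} therefore give $\|\hat\mu-\mu_0\|_{\hat\pi}^2\le2B^2\rho(\hat\pi\|\pi_\lambda)(C_D\mathcal R_n^b+\epsilon)$, and the regret bound follows.

\medskip\noindent\textbf{Transfer.}
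Tilting a law by $e^h$ and normalizing multiplies its density by at most $e^{2\|h\|_\infty}$. The policy $\hat\pi$ is the tilt of $\hat\pi_b$ with $h=\hat\mu/\beta$, and the tilt of $\tilde\pi$ with $h=(\hat\mu-\tilde\mu)/\beta$. Since $\pi_\lambda$ is at least $(1-\lambda)\hat\pi_b$ and at least $\lambda\tilde\pi$, part (i) follows.

\medskip\noindent\textbf{Weight cost.}
The first inequality in (ii) is \ref{a:weights}. For the second, write $\pi_\lambda/\pi_b-1=\lambda(\tilde\pi/\pi_b-1)+(1-\lambda)(\hat\pi_b/\pi_b-1)$, apply $(y+z)^2\le2y^2+2z^2$, and integrate under $\pi_b$.
\end{proof}

\end{document}
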